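# Online Learning and Competitive Analysis with Integral Bases: The Exponent 3/5

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchbinder, Chen, Naor and Shamir (2012) gave a single algorithm over the base polytope of a matroid that has both low regret and a good competitive ratio. Its movement is measured between fractional points. We study a decision-maker who must hold an actual base and pay for every element it replaces. For every matroid, and more generally for the vertices of every integral polymatroid base polytope, we give a randomized algorithm with $\alpha$-unfair competitive ratio $1+\tilde O(\alpha^{-2/3})$. Against any sequence of cost at most $L$ and drift at most $k$, where $k$ is at least the rank, its regret including movement is $\tilde O(L^{3/5}k^{2/5}+k)$. We also prove that for polymatroids the exponent $3/5$ is optimal among bounds that do not depend on the number of elements. Fractional algorithms attain the exponent $1/2$ in this setting, so fractional and randomized algorithms have different minimax rates.

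**Keywords:** Online Learning, Competitive Analysis, Matroids, Polymatroids, Switching Costs

## 1. Introduction

Online learning asks for a total cost very close to that of a benchmark which rarely changes. Competitive analysis allows any benchmark and charges for movement, but accepts a multiplicative loss. Blum and Burch (1997) connected the two through the $\alpha$-unfair competitive ratio, in which the benchmark pays $\alpha$ times more for moving. The rate at which this ratio tends to 1 governs the regret against slowly drifting benchmarks.

Buchbinder et al. (2012) extended this connection from experts to matroids. On $n$ elements they obtain the ratio $1+O(\log n/\alpha)$, and hence regret of order $\sqrt{Lk\log n}$ against sequences with cost $L$ and drift $k$. Their algorithm maintains a point of the base polytope. For experts, such a point can be replaced by a random expert at no cost. For a general matroid, rounding each point separately preserves the service cost but not the movement cost. Two nearby points may be rounded to very different spanning trees.

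Gupta et al. (2014) addressed this gap at the competitive end, with an $O(\log n\log r)$-competitive algorithm that holds actual bases of a matroid of rank $r$. Their rounding oversamples each element by a logarithmic factor, so the guarantee does not approach 1 as $\alpha$ grows. At the learning end there are two generic methods. Treating every base as a separate state loses factors polynomial in $r$. Drawing a fresh base once per batch of rounds gives regret $\tilde O((rT)^{2/3}k^{1/3})$ over $T$ rounds, and no competitive ratio. This leaves open how much of the unified guarantee survives when the decision-maker has to hold a base.

**Our Contributions:** We give one randomized algorithm that plays vertices of an arbitrary polymatroid base polytope. Matroid bases and rankings are special cases. Its service cost is within $1+\varepsilon$ of the unfair optimum, and its movement cost grows only as $\varepsilon^{-1/2}$. Tuning its parameters gives:

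- a polylogarithmic competitive ratio, and an unfair ratio of $1+\tilde O(\alpha^{-2/3})$;
- drifting regret $\tilde O(L^{3/5}k^{2/5}+k)$ for $k\ge r$;
- static regret $\tilde O(\sqrt{Lr}+r)$.

We then prove a matching lower bound. There are polymatroids on which every algorithm that plays vertices has regret $\tilde\Omega((rT)^{3/5}k^{2/5})$, while a fractional algorithm has regret $O(\sqrt{rTk})$. On this class our two bounds differ by a power of $\log T$.

The algorithm does not round a separately computed fractional solution. It runs the greedy algorithm on perturbed scores. These are defined implicitly, so that a cost which could only be answered by a long chain of exchanges receives a damped response.

The lower bound has two limitations. Its instance is a sum of rank-one matroids, not a single matroid, and it has exponentially many elements. For a single matroid, or when factors polylogarithmic in $n$ are allowed, we improve the exponent from $2/3$ to $3/5$ but do not determine whether $1/2$ is attainable. We do not analyze running time.

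**Related Work:** Koolen et al. (2010) and Suehiro et al. (2012) study static regret over structured sets and submodular base polytopes, without movement costs. The perturbed leader of Kalai and Vempala (2005) also has small movement, but competes with a fixed action; see also Altschuler and Talwar (2018). Buchbinder et al. (2014) give integral algorithms for matroid caching, and Bhattacharya et al. (2023) maintain approximately minimum spanning trees with competitive recourse. Neither gives a ratio tending to 1.

For a metrical task system on $m$ states, the refined guarantees of Coester and Lee (2019), building on Bubeck et al. (2019), give the unfair ratio $1+O(\log^2m/\alpha)$. Here $\log m$ can be of order $r\log n$, so this improves on our bound only when $\alpha$ exceeds a power of $r$. Daniely and Mansour (2019) combine regret and competitive guarantees for general task systems, with bounds that depend on the diameter.

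We borrow several ideas. The shifted logarithm in our update comes from Buchbinder et al. (2012). Viewing perturbation as smoothing of a convex potential follows Abernethy et al. (2014). The entropy estimate in Claim 6 adapts a familiar argument for random walks (see Benjamini et al., 2015). Dyadic time scales appear in the switching-cost lower bound of Dekel et al. (2014), although the difficulty there comes from bandit feedback.

## 2. Preliminaries: Bases, Regret and Competitive Ratio

Let $\mathcal E$ be a set of $n$ elements, and let $f$ be a monotone submodular function on $\mathcal E$ with $f(\emptyset)=0$. Write
$$w_e=f(\{e\})>0,\qquad r=f(\mathcal E),\qquad W=\sum_e w_e\ge r .$$
The *base polytope* is
$$\mathcal B=\{x\ge0:\ x(A)\le f(A)\text{ for all }A\subseteq \mathcal E,\ x(\mathcal E)=r\}.$$
If $f$ is the rank function of a matroid, the vertices of $\mathcal B$ are its bases and $W=n$.

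For $\theta\in\mathbb R^{\mathcal E}$ with distinct coordinates, let $A_e=\{e':\theta_{e'}>\theta_e\}$. The *greedy vector* is given by $v_e(\theta)=f(A_e\cup\{e\})-f(A_e)\in[0,w_e]$. Ties will have probability zero.

**Observation 1**

*(a) (Edmonds, 1970) The greedy vectors are exactly the vertices of $\mathcal B$. For every non-decreasing $\phi$, the vector $v(\theta)$ maximizes $\sum_e\phi(\theta_e)x_e$ over $\mathcal B$.*

*(b) Adding a common positive number to the coordinates of $\theta$ in a set $A$ weakly increases $v_e$ for $e\in A$, and weakly decreases $v_e$ for $e\notin A$.*

Part (b) follows from submodularity, since $A_e$ shrinks for $e\in A$ and grows for $e\notin A$.

An oblivious adversary fixes costs $c_1,\dots,c_T\in[0,1]^{\mathcal E}$. The decision-maker picks an initial vertex $v_0$ before seeing any cost, and a vertex $v_t$ in round $t$. Its expected service and movement costs are
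$$S=\mathbb E\sum_{t=1}^T\langle c_t,v_t\rangle,\qquad M=\mathbb E\sum_{t=1}^T\tfrac12\|v_t-v_{t-1}\|_1 .$$
Our algorithm chooses $v_t$ before seeing $c_t$ (0-lookahead). Our lower bound holds even if $c_t$ is shown first (1-lookahead).

The benchmark is that of Buchbinder et al. (2012). It is a sequence $y_1,\dots,y_T\in\mathcal B$, with service cost $S^*=\sum_t\langle c_t,y_t\rangle$. The sequence is *$k$-drifting* if $\sum_{t\ge2}\frac12\|y_t-y_{t-1}\|_1\le k$, and the *regret* against it is $S+M-S^*$.

Let $\mathrm{OPT}(\alpha)$ be the minimum over all sequences of service cost plus $\alpha$ times drift. An algorithm has *$\alpha$-unfair competitive ratio* $\rho$ if $S+M\le\rho\,\mathrm{OPT}(\alpha)+d$, where $d$ is independent of the costs and of $T$.

## 3. Results

The algorithm has parameters $0<\eta\le\varepsilon\le\frac14$, $0<\sigma\le1$ and $0<\delta\le\min\{\frac12,\frac rW\}$. Put $D=\ln(1+1/\delta)>1$. Let $G\in[0,D]^{\mathcal E}$ have independent coordinates with density $(1+\delta)\exp(-g)$ on $[0,D]$, and define
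$$p(\theta)=\mathbb E\,v(\theta+G),\qquad q(\theta)=p(\theta)+\delta w .$$
The state is a vector $u\in\mathbb R^{\mathcal E}$. It determines the scores $\theta$ through
$$u_e=\sigma\theta_e+\ln\frac{q_e(\theta)}{\delta w_e}\qquad(e\in\mathcal E), \tag{1}$$
which has a unique solution by Claim 5. The scores in turn determine *prices*:
$$\bar a_e(\theta)=\min\{1,\exp(-\varepsilon\theta_e/D)\},\qquad a_e(\theta)=\max\{0,\bar a_e(\theta)-\delta\},\qquad \mu(\theta)=\min_{y\in\mathcal B}\langle a(\theta),y\rangle .$$

---

**Algorithm 1** Damped Perturbed Greedy

Draw $G$ once and set $u=0$. Throughout, $\theta$ is the solution of (1).

**for** $t=1,2,\dots$ **do**

1. (Normalization steps) While $\mu(\theta)\ge\delta W/\varepsilon$, set $u\leftarrow u+\eta\,a(\theta)$.
2. Play $v_t=v(\theta+G)$ and observe $c_t$.
3. (Update step) Let $\tilde c_{e,t}=c_{e,t}$ if $\theta_e>0$, and $\tilde c_{e,t}=0$ otherwise. Set $u\leftarrow u-\eta\,\tilde c_t$.

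**end for**

---

We take $v_0=v_1$. The vectors $u$ and $\theta$ do not depend on the realized $G$. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Theorem 2** *Let $\Lambda=\sigma D^2/\varepsilon+2D$. Let $\xi=0$ if $f$ is integer-valued and $\delta W/\varepsilon\le\frac12$, and let $\xi=\delta W/\varepsilon$ otherwise. Against every $k$-drifting sequence, Algorithm 1 attains*
$$S\le \exp(5\varepsilon)\Big(S^*+\frac{\Lambda k}\eta\Big)+O\Big(\frac{(\varepsilon\Lambda+D)r}\eta+\xi T\Big), \tag{2}$$
$$M\le O\Big(\eta\sqrt{D/\sigma}\Big)\Big(S^*+\frac{\Lambda(k+r)}\eta+\xi T\Big). \tag{3}$$
*Suitable parameters give the following guarantees.*

*(a) If $f$ is integer-valued, then for every $\alpha\ge1$ the $\alpha$-unfair competitive ratio is*
$$1+O\Big(\big(D^2/\alpha\big)^{2/3}+D^2/\alpha\Big),\qquad D=\ln(1+8W\alpha).$$

*(b) Given $T$, $L$ and $k$, the regret against every $k$-drifting sequence with $S^*\le L$ is*
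$$O\Big(D^{4/5}L^{3/5}(k+r)^{2/5}+D^2(k+r)\Big),\qquad D=\ln(1+8T^2W/r).$$

*(c) For $k=0$, the regret is $O\big(D^{5/2}(\sqrt{Lr}+r)\big)$, with $D$ as in (b).*

For a matroid, part (a) gives the ratio $O(\log^2n)$ at $\alpha=1$. The ratio tends to 1 as soon as $\alpha/\log^2n\to\infty$, whatever the rank. For example, one can maintain a spanning tree at $1+o(1)$ times the cost of any offline schedule that pays $\log^3 n$ per replaced edge.

The theorem also covers list update with paid exchanges. For $f(A)=n+(n-1)+\dots+(n-|A|+1)$, the vertices are the permutations of $(1,\dots,n)$, and a request is a unit cost vector. The number of adjacent exchanges between two lists lies between half their $\ell_1$ distance and their $\ell_1$ distance (Diaconis and Graham, 1977). This at most doubles (3), so part (a) holds with $W=n^2$. It extends the strong static optimality studied by Blum et al. (2003) to changing lists.

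In part (b), the polymatroid enters only through $r$ and $W/r$. The next theorem shows that no bound of this kind has a better exponent.

**Theorem 3** *There is a constant $C_0$ such that the following holds whenever $5r\le k\le rT/C_0$. There is a polymatroid with $f(\mathcal E)=r$ and $W=2r$ on which every randomized algorithm that plays vertices, even with 1-lookahead, has regret*
$$\Omega\Big((rT)^{3/5}k^{2/5}/\log^3T\Big)$$
*against some $k$-drifting sequence, for some costs.*

Combining this with Theorem 2(b) at $L=rT$, the minimax regret over polymatroids with $W=O(r)$ is
$$\tilde\Theta\big((rT)^{3/5}k^{2/5}\big),$$
where only powers of $\log T$ are hidden. In contrast, a decision-maker who may hold any point of $\mathcal B$ attains $O(\sqrt{WT(k+r)})$, including movement. This follows from the standard analysis of projected gradient descent (Zinkevich, 2003) in the norm $(\sum_e x_e^2/w_e)^{1/2}$.

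Both theorems also apply to allocating jobs to servers. Suppose each of $r$ jobs can run on either of two servers, pays the current cost of its server, and pays 1 to migrate. The benchmark is any sequence of assignments whose *load vector* is $k$-drifting. The worst-case regret per job is then $\tilde\Theta(T^{3/5}(k/r)^{2/5})$; see the end of Appendix A.

## 4. Proofs and Algorithm Derivation

To follow a drifting benchmark, the state $u$ must stay in a bounded range. For the greedy vector to be nearly optimal, the noise must be small compared with that range. If we simply took $u=\sigma\theta$ with $\sigma$ of order $\varepsilon$, the movement would be of order $1/\sigma$ per unit change of $u$.

The logarithm in (1) makes a change of $u$ diffuse through a graph of possible exchanges before it reaches $\theta$. Movement depends only on differences of scores along the edges of this graph, and we show that diffusion reduces it to order $1/\sqrt\sigma$.

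**The exchange graph:** Define
$$\Phi(\theta)=\mathbb E\max_{x\in\mathcal B}\langle\theta+G,x\rangle,\qquad d(\theta,\theta')=\tfrac12\mathbb E\|v(\theta+G)-v(\theta'+G)\|_1 .$$
Then $\nabla\Phi=p$, and $d$ satisfies the triangle inequality. Sums over $\{e,e'\}$ range over unordered pairs.

**Claim 4** *The map $p$ is continuously differentiable. Its Jacobian $J$ has the form $(Jh)_e=\sum_{e'\neq e}\omega_{ee'}(h_e-h_{e'})$, where $\omega_{ee'}=\omega_{e'e}\ge0$ and $\sum_{e'\ne e}\omega_{ee'}\le q_e$. Along any continuously differentiable path $\theta(\tau)$,*
$$d(\theta(0),\theta(1))\le\int_0^1\sum_{\{e,e'\}}\omega_{ee'}\,|\dot\theta_e-\dot\theta_{e'}|\,d\tau . \tag{4}$$

**Proof** Fix $e$. Let $V(z)$ be the expected greedy vector when coordinate $e$ equals $z$ and every other coordinate $e'$ equals $\theta_{e'}+G_{e'}$. Ties have probability zero, so $V$ is jointly continuous in $z$ and the other scores. We have
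$$p(\theta)=\int_{\theta_e}^{\theta_e+D}V(z)(1+\delta)\exp(\theta_e-z)\,dz,$$
and hence
$$\frac{\partial p}{\partial\theta_e}=p+\delta V(\theta_e+D)-(1+\delta)V(\theta_e).$$
This is continuous, and it shows that $J_{ee}\le p_e+\delta w_e=q_e$.

The matrix $J$ is symmetric, being the Hessian of $\Phi$. Its off-diagonal entries are nonpositive by Observation 1(b). Its columns sum to zero because $p(\mathcal E)=r$. So we may take $\omega_{ee'}=-J_{ee'}$.

By Observation 1(b), for a set $A$ and $s\ge0$,
$$d(\theta,\theta+s\mathbf 1_A)=\langle \mathbf 1_A,\,p(\theta+s\mathbf 1_A)-p(\theta)\rangle=s\sum_{e\in A,\,e'\notin A}\omega_{ee'}+o(s). \tag{5}$$
Any vector $h$ is a constant vector plus a nonnegative combination of the indicators of its upper level sets. A constant shift does not change the greedy vector. Applying (5) to one level set at a time gives
$$d(\theta,\theta+h)\le\sum_{\{e,e'\}}\omega_{ee'}|h_e-h_{e'}|+o(\|h\|),$$
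uniformly on compact sets of $\theta$. Subdividing the path proves (4). ■

Write $Q=q(\mathcal E)=r+\delta W\le 2r$, which does not depend on $\theta$. Since $0\le p_e\le w_e$, relation (1) implies
$$\sigma\theta_e\le u_e\le\sigma\theta_e+D. \tag{6}$$

**Claim 5** *Equation (1) has a unique solution $\theta(u)$, which is continuously differentiable in $u$. The function $\Psi(u)=\sigma\big(\Phi(\theta(u))+\delta\langle w,\theta(u)\rangle\big)$ satisfies $\nabla\Psi=q$.*

**Proof** The solutions of (1) are the stationary points of
$$\theta\mapsto\Phi(\theta)+\delta\langle w,\theta\rangle+\frac\delta\sigma\sum_ew_e\exp(u_e-\sigma\theta_e).$$
This function is strictly convex. It tends to infinity with $\|\theta\|$, since $\Phi(\theta)\ge\langle\theta,x\rangle$ for any fixed $x\in\mathcal B$. Hence it has exactly one stationary point.

The Jacobian $\sigma I+\operatorname{diag}(q)^{-1}J$ of (1) is invertible because $J$ is positive semidefinite. The inverse function theorem gives differentiability. Finally, since $Q$ is constant,
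$$d\Psi=\langle q,\sigma\,d\theta\rangle=\langle q,du\rangle-\sum_e dq_e=\langle q,du\rangle. \qquad ■$$

**The cost of one step:** Every step of the algorithm has the form $u\leftarrow u\pm\eta g$ with $g\in[0,1]^{\mathcal E}$. The following claim is the central estimate.

**Claim 6** *Consider such a step, with initial scores $\theta$, final scores $\theta'$ and $q=q(\theta)$. Along the segment traversed by $u$, each $q_e$ changes by a factor of at most $\exp(\eta)$. Moreover,*
$$d(\theta,\theta')\le2\eta\sqrt{D/\sigma}\,\big(\langle q,g\rangle+\xi\big).$$

**Proof** Assume $g\ne0$ and fix a point of the segment. Until the last sentence, $q$ and $\omega$ are evaluated at this point. Let $h$ be the derivative of $\theta(u)$ in direction $g$. Differentiating (1) gives
$$\sigma q_eh_e+\sum_{e'\ne e}\omega_{ee'}(h_e-h_{e'})=q_eg_e. \tag{7}$$
Considering the largest and smallest coordinates of $h$ shows that $\min_{e'} g_{e'}\le\sigma h_e\le\|g\|_\infty$ for all $e$. The derivative of $\ln q_e$ is $g_e-\sigma h_e\in[-1,1]$, which proves the first assertion.

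Let $s=\langle q,g\rangle$. Summing (7) gives $\sum_eq_e\sigma h_e=s$. Suppose first that all coordinates of $g$ are positive, so that those of $h$ are too. Multiply (7) by $\ln(\sigma h_e)$ and sum:
$$\sum_{\{e,e'\}}\omega_{ee'}(h_e-h_{e'})(\ln h_e-\ln h_{e'})=\sum_eq_eg_e\ln(\sigma h_e)-\sum_eq_e\sigma h_e\ln(\sigma h_e)\le s\ln\frac{Q\|g\|_\infty}{s}.$$
Here the first sum is at most $s\ln\|g\|_\infty$, and the second is at least $s\ln(s/Q)$ by Jensen's inequality. By Claim 4 we also have
$$\sum_{\{e,e'\}}\omega_{ee'}\frac{h_e+h_{e'}}2\le\frac12\sum_eq_eh_e=\frac s{2\sigma}.$$
For positive $x,y$ we have $(x-y)^2\le(x-y)(\ln x-\ln y)\frac{x+y}2$. The Cauchy–Schwarz inequality therefore yields
$$\Big(\sum_{\{e,e'\}}\omega_{ee'}|h_e-h_{e'}|\Big)^2\le\frac{s^2}{2\sigma}\ln\frac{Q\|g\|_\infty}s. \tag{8}$$
Since $h$ is linear in $g$, (8) extends by continuity to every nonzero $g\ge0$.

We bound the logarithm using $Q\le(1+\delta)W$.

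- If $\xi=0$, then $w_e\ge1$ and $\delta\le1/W$. Thus $s\ge\delta\|g\|_\infty$, and the logarithm is at most $D+\ln W\le2D$.
- Otherwise, it is at most $\ln\frac Q{\delta W}+\ln\frac{\delta W}s\le D+\xi/s$.

In both cases the right side of (8) is at most $D(s+\xi)^2/\sigma$. Integrating along the segment with (4), and using $\exp(\eta)\le2$, proves the claim. ■

**The state is bounded:** A coordinate $u_e$ decreases only when $\theta_e>0$, and then $u_e>0$ by (6). It increases only when $a_e>0$. In that case $\theta_e<D^2/\varepsilon$, so $u_e<\sigma D^2/\varepsilon+D$. Each step changes it by at most $\eta$, so at all times
$$-\eta\le u_e\le\sigma D^2/\varepsilon+D+\eta. \tag{9}$$
This interval has length at most $\Lambda$. Every normalization step increases $\sum_eu_e$ by at least $\eta\mu/r\ge\eta\delta W/(\varepsilon r)$, so each normalization loop terminates.

**The greedy vector is nearly optimal for the prices:** Let $v=v(\theta+G)$. By Observation 1(a), $v$ minimizes $\langle\bar a(\theta+G),\cdot\rangle$ over $\mathcal B$. Since $G\in[0,D]^{\mathcal E}$,
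$$\bar a(\theta+G)\le\bar a(\theta)\le \exp(\varepsilon)\,\bar a(\theta+G).$$
Together with $\bar a\le a+\delta\mathbf 1$, this gives, almost surely,
$$\langle\bar a(\theta),v\rangle\le \exp(\varepsilon)\big(\mu(\theta)+\delta r\big). \tag{10}$$

At the start of a normalization step we have $\delta r\le\delta W\le\varepsilon\mu$. Taking expectations in (10),
$$\langle q,a\rangle\le \exp(\varepsilon)(\mu+\delta r)+\delta W\le \exp(3\varepsilon)\,\mu. \tag{11}$$

When $v_t$ is played we have $\mu<\delta W/\varepsilon$. Since $\bar a_e=1$ whenever $\theta_e\le0$, (10) shows that $v_t$ has mass less than $2\delta W/\varepsilon$ on these elements. If $\xi=0$, this mass is an integer less than 1, so it vanishes. In either case,
$$\mathbb E\langle c_t,v_t\rangle\le\langle q,\tilde c_t\rangle+2\xi. \tag{12}$$

**Bounding the service cost:** Let $C$ be the sum of $\langle q,\tilde c_t\rangle$ over all update steps, and let $Z$ be the sum of $\mu$ over all normalization steps. Each term is evaluated at the start of its step. Let $u^t$ be the state after round $t$, with $u^0=0$. Put $X=\langle u^T,y_T\rangle$, so that $|X|\le\Lambda r$.

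In every normalization step, $\langle a,y_t\rangle\ge\mu$. Summation by parts gives
$$\eta Z-\eta S^*\le\sum_{t=1}^T\langle u^t-u^{t-1},y_t\rangle=X-\sum_{t<T}\langle u^t,y_{t+1}-y_t\rangle\le X+\Lambda k. \tag{13}$$
The last inequality uses (9) and the fact that the coordinates of $y_{t+1}-y_t$ sum to zero.

Next, integrate $\nabla\Psi=q$ along all steps. By Claim 6, (11) and $\eta\le\varepsilon$,
$$\Psi(u^T)-\Psi(0)\le \exp(4\varepsilon)\,\eta Z-\exp(-\varepsilon)\,\eta C. \tag{14}$$
At $u=0$, (6) gives $\theta\le0$, so $\Psi(0)\le Dr$. At $u=u^T$, (6) and (9) give
$$\Psi(u^T)\ge\langle\sigma\theta,\,y_T+\delta w\rangle\ge X-\eta\delta W-DQ\ge X-3Dr.$$
Substituting these bounds and (13) into (14),
$$\exp(-\varepsilon)\,\eta C\le \exp(4\varepsilon)(\eta S^*+\Lambda k)+(\exp(4\varepsilon)-1)X+4Dr.$$
Therefore
$$C\le \exp(5\varepsilon)\Big(S^*+\frac{\Lambda k}\eta\Big)+O\Big(\frac{(\varepsilon\Lambda+D)r}\eta\Big). \tag{17}$$
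By (12), $S\le C+2\xi T$, which proves (2).

**Bounding the movement cost:** Sum Claim 6 over all steps. In a normalization step $\xi\le\mu$, so (11) gives $\langle q,a\rangle+\xi\le4\mu$. Hence
$$M\le2\eta\sqrt{D/\sigma}\,(C+\xi T+4Z).$$
By (13) and (17), both $C$ and $Z$ are $O(S^*+\Lambda(k+r)/\eta)$. This proves (3).

**Choosing the parameters:** Suppose $D\ge2$ and $\lambda\ge8D^2$, and set
$$\varepsilon=(D^2/\lambda)^{2/3},\qquad\sigma=\varepsilon/D,\qquad\eta=3D/\lambda .$$
Then $\varepsilon\le\frac14$ and $\eta/\varepsilon=3(\lambda D)^{-1/3}<1$. Also $\Lambda=3D$ and $\eta\sqrt{D/\sigma}=3\varepsilon$. Inequalities (2) and (3) become
$$S+M\le(1+O(\varepsilon))(S^*+\lambda k)+O(\lambda r+\xi T). \tag{18}$$

For (a), take $\delta=1/(8W\alpha)$ and $\lambda=\max\{\alpha,8D^2\}$. Then $\varepsilon\ge1/(4\alpha)$, so $\xi=0$. Apply (18) to the sequence attaining $\mathrm{OPT}(\alpha)$, for which $S^*+\lambda k\le(\lambda/\alpha)\mathrm{OPT}(\alpha)$.

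For (b), we may assume $L\le rT$. Take $\delta=r/(8WT^2)$ and
$$\lambda=\max\big\{8D^2,\ D^{4/5}(L/(k+r))^{3/5}\big\}.$$
Then $\varepsilon\ge1/(4T)$, so $\xi T\le r$. By (18) the regret is $O(\varepsilon L+\lambda(k+r))$, which is the stated bound.

For (c), keep this $\delta$ and use (2) and (3) directly, with $\sigma=1$ and $\eta=\varepsilon=\min\{\frac14,\sqrt{r/L}\}$. Again $\xi T\le r$, and the regret is $O(\varepsilon\sqrt D\,L+D^{5/2}r/\varepsilon)$. This completes the proof of Theorem 2. ■

## Appendix A. Proofs and Construction - the Lower Bound

In this section we prove Theorem 3. The elements are the nodes of a directed multigraph with edge capacities $\kappa$, and $f(A)$ is the total capacity of the edges that meet $A$. Thus $r$ is the total capacity and $W=2r$.

Splitting each capacity between its two endpoints gives a point of $\mathcal B$. We encode the split of an edge by $\varphi\in[-1,1]$, placing the fraction $(1+\varphi)/2$ on its tail. The resulting point is
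$$x=\tfrac12w+\tfrac12\operatorname{div}\varphi,\qquad \operatorname{div}\varphi(\nu)=\sum_{\text{edges out of }\nu}\kappa\varphi-\sum_{\text{edges into }\nu}\kappa\varphi .$$
By Observation 1(a), every vertex of $\mathcal B$ arises from a split with all $\varphi\in\{-1,1\}$. The *gain* on an edge is $\frac12\kappa\varphi\,(c_{\rm head}-c_{\rm tail})$. The service cost of $x$ is $\frac12\langle c,w\rangle$ minus the total gain.

The graph has two parts. On long *paths*, an online algorithm cannot gain more than it pays for moving, while the benchmark gains by knowing the future. The benchmark changes its split on the paths in every phase. It cancels the effect of these changes on $x$ using *lanes*, on which its cost is always the smallest possible.

**Time and modes:** Let $H\ge4$ be even, and put $b=2^H$ and $\ell=\sqrt b$. There are $b$ phases $j=0,\dots,b-1$. Each has $b$ blocks of $\ell$ rounds, for a total of $T_0=b^{5/2}$ rounds. For $s=0,\dots,H-1$, let $j_s$ be the binary digit of $j$ of weight $2^s$. Each block has its own pool of $b^4$ indices, called *modes*. Let $j(i)$ be the phase of mode $i$.

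**Core nodes:** Put $n_s=b/2^s$ and $\Delta_s=1/(2Hn_s)$. A *position* $z$ has a coordinate $z_{s,\beta}\in\{1,\dots,n_s\}$ for every $s$ and every $\beta\in\{0,1\}$. Define
$$m_j(z)=\tfrac14+\sum_s\Delta_sz_{s,j_s}\in[\tfrac14,\tfrac34].$$
A *core node* $\nu$ consists of a position and a bit $\nu_i$ for every mode $i$.

To define the capacities, take a uniform position $z$ and independent uniform thresholds $U_i\in[0,1]$. Let $\nu(z)$ be the core node with position $z$ and bits $\mathbf 1[U_i\le m_{j(i)}(z)]$, and let $\pi$ be its distribution. This randomness only defines weights; the graph itself is finite and deterministic.

**Lanes:** For each $(s,\beta)$, let $z^+$ be $z$ with coordinate $(s,\beta)$ increased by one. The *lane family* $(s,\beta)$ has an edge $\nu\to\nu'$ of capacity
$$\Pr[z_{s,\beta}<n_s,\ \nu(z)=\nu,\ \nu(z^+)=\nu']$$
whenever this is positive. Along such an edge, bit $i$ is non-decreasing if $j(i)_s=\beta$, and constant otherwise.

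**Paths:** Let $\Pi(\nu,\nu')$ be the distribution of two core nodes with a common uniform position and independent thresholds. For each pair in its support, add a directed path of $6\ell$ edges from $\nu$ to $\nu'$ through new nodes. Its capacities alternate between $\kappa_{\nu\nu'}=\Pi(\nu,\nu')/\ell$ and $2\kappa_{\nu\nu'}$.

The paths have total capacity 9, and each lane family has total capacity in $[\frac12,1]$. Hence $H+9\le r\le2H+9$.

**Costs:** For each block, independently select a uniform mode $i$ from its pool. In every round of the block, a core node $\nu$ has cost $\nu_i$. Costs are interpolated linearly along each path.

**Claim 7** *For every online algorithm with 1-lookahead that plays vertices, the expected total gain on the paths is at most its expected movement cost plus 1.*

**Proof** Consider an interior node of a path, with incident capacities $\kappa$ and $2\kappa$. If one or both of these edges flip, its coordinate changes by at least a third of the flipped capacity. Every path edge meets an interior node. So the movement cost of a round is at least one sixth of the path capacity flipped in that round.

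Fix a block, and compare the algorithm with keeping the split it held just before the block. The cost difference across a path edge is at most $1/(6\ell)$. Hence an edge of capacity $\kappa$ that flips during the block gains at most an additional $\kappa\ell/(6\ell)=\kappa/6$. The movement cost covers this.

The earlier split is independent of the selected mode. Let $\bar\nu$ be the average of the bits of $\nu$ over the block's pool. The path from $\nu$ to $\nu'$ has total capacity $9\Pi(\nu,\nu')$. The expected gain of the earlier split is therefore at most
$$\sum_{\nu,\nu'}\frac{9\Pi(\nu,\nu')}2\cdot\ell\cdot\frac{|\bar\nu'-\bar\nu|}{6\ell}=\tfrac34\,\mathbb E_\Pi|\bar\nu'-\bar\nu|\le b^{-2}.$$
The inequality holds because, given the position, $\bar\nu'-\bar\nu$ is an average of $b^4$ independent centered variables in $[-1,1]$. Summing over the $b^2$ blocks proves the claim. ■

**Claim 8** *For every selection of modes there is a $4r$-drifting sequence that has the largest possible gain on every lane edge in every round, and whose total gain on the paths is at least $b^{3/2}/(4H^2)-b/2$.*

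**Proof** For a mode $i$ and a core node $\nu$ with position $z$, write $m=m_{j(i)}(z)$ and define
$$\chi_i(\nu)=\frac{1-\nu_i}{1-m}-\frac{\nu_i}m .$$
Given the position, these variables are independent under $\pi$. They satisfy $\mathbb E\chi_i=0$, $|\chi_i|\le4$ and $\mathbb E[\nu_i\chi_i]=-1$. For a set $I$ of modes, let $\chi_I=\sum_{i\in I}\chi_i$.

Let $I(j)$ be the $b$ modes selected in phase $j$. Let $I_s(j)$ be the $2^sb$ modes selected in the phases that agree with $j$ in all digits above $s$ and differ from it in digit $s$. For every $j$, the sets $I(j),I_0(j),\dots,I_{H-1}(j)$ partition the set $I_{\rm all}$ of selected modes.

Put $\zeta=1/(2H^2b)$, and let $[Y]$ denote $Y$ clipped to $[-1,1]$. Throughout phase $j$, use the following split.

1. On lane family $(s,j_s)$, set $\varphi=1$.
2. On an edge $\nu\to\nu'$ of lane family $(s,1-j_s)$, set $\varphi=[Y_s]$, where
$$Y_s=\frac\zeta{\Delta_s}\sum_{i\in I_s(j)}(\nu'_i-\nu_i-\Delta_s).$$
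3. On every edge of the path from $\nu$ to $\nu'$, set $\kappa\varphi=\kappa_{\nu\nu'}[Y]$, where
$$Y=\frac{\zeta\ell}2\big(\chi_{I(j)}(\nu)-\chi_{I(j)}(\nu')\big).$$

The costs of phase $j$ are non-decreasing along the edges in item 1, and constant along those in item 2. So the gain on every lane edge is the largest possible.

*Clipping is negligible.* Condition on the position, and draw an edge or a path in proportion to its capacity.

- The variables $\nu_i'-\nu_i$ in $Y_s$ are independent Bernoulli variables with mean $\Delta_s$, and $\zeta/\Delta_s=2^{-s}/H$. So $Y_s$ is a sum of independent centered terms bounded by $1/H$, with total variance at most $1/(2H^3)$.
- The variable $Y$ is a sum of $b$ independent centered terms bounded by $2/(H^2\ell)$, with total variance at most $4/H^4$.

Let $Y'$ be either variable. Its terms are bounded by $1/H$ and its variance by $1/H^2$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E\exp(\pm HY')\le\exp(1)$. Therefore
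$$\mathbb E\big|Y'-[Y']\big|\le\frac1H\,\mathbb E\exp\big(H(|Y'|-1)\big)\le\frac{2\exp(1-H)}H\le\frac1b. \tag{19}$$

*The paths.* Item 3 has zero divergence at interior nodes. Without clipping, the paths leaving a core node $\nu$ contribute $\frac\zeta2\pi(\nu)\chi_{I(j)}(\nu)$ to its divergence, and so do the paths entering it. Thus the divergence of item 3 is
$$\zeta\pi\chi_{I(j)}+R^{j},\qquad\|R^j\|_1\le\frac2{\ell b},$$
where the bound follows from (19).

In a round with selected mode $i$, the unclipped gain on the paths is $-\frac\zeta2\mathbb E_\pi[\nu_i\chi_{I(j)}]=\zeta/2$. Clipping loses at most $1/(2\ell b)$. Multiplying by $T_0=b^{5/2}$ gives the stated total gain.

*The lanes.* Consider item 2 at a node $\nu$ with $1<z_{s,1-j_s}<n_s$. The outgoing edges of this family have total capacity $\pi(\nu)$, and so do the incoming ones. A bit $i\in I_s(j)$ flips on the fraction $\Delta_s(1-\nu_i)/(1-m)$ of the outgoing capacity, and on the fraction $\Delta_s\nu_i/m$ of the incoming capacity. Hence the unclipped divergence at $\nu$ is exactly $\zeta\pi(\nu)\chi_{I_s(j)}(\nu)$.

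Write the total divergence of the two families of scale $s$ as $\zeta\pi\chi_{I_s(j)}+R_s^j$. The error $R^j_s$ has four sources, each of $\ell_1$ norm at most $2/n_s$:

- Item 1 has nonzero divergence only where $z_{s,j_s}\in\{1,n_s\}$, and there it is $\pm\pi(\nu)$.
- Where $z_{s,1-j_s}\in\{1,n_s\}$, item 2 has divergence at most $\pi(\nu)$ in absolute value.
- At those same nodes we subtract $\zeta\pi\chi_{I_s(j)}$, and $\zeta\,\mathbb E[\,|\chi_{I_s(j)}|\mid z\,]\le4\zeta b\le1$.
- At the remaining nodes, clipping contributes at most $2/b$, by (19).

Thus $\|R_s^j\|_1\le8/n_s$.

*The drift.* In phase $j$ the full divergence is
$$\zeta\pi\chi_{I_{\rm all}}+R^j+\sum_sR_s^j .$$
The first term does not depend on $j$. The vector $R_s^j$ depends only on $\lfloor j/2^s\rfloor$, so it changes fewer than $n_s$ times, for a total $\ell_1$ change of at most 16. The total change of $R^j$ is at most 4. The drift is a quarter of the total change in divergence, so it is at most $4H+1\le4r$. ■

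**Completing the proof:** By Claims 7 and 8, for large $H$ the expected regret over $T_0$ rounds is at least
$$\frac{b^{3/2}}{4H^2}-\frac b2-1=\Omega\big(r\,T_0^{3/5}/H^3\big).$$
Scaling all capacities scales rank, costs and drift equally, so we may give $r$ any desired value.

Given $k$ and $T$, let $K=\lfloor k/(5r)\rfloor$. Take the largest even $H$ with $KT_0\le T$. Then $T_0>T/(32K)$, and $H$ is large enough if $C_0$ is. Present $K$ independent copies of the cost sequence on the same graph, followed by zero costs.

Claim 7 applies to each copy. The concatenated benchmark drifts by at most $4r$ within a copy and $r$ between copies, so it is $k$-drifting. The expected regret is
$$\Omega\big(Kr\,T_0^{3/5}/H^3\big)=\Omega\big((rT)^{3/5}k^{2/5}/\log^3T\big),$$
and some fixed cost sequence attains this bound. This proves Theorem 3. ■

**Jobs and servers:** All capacities and splits above are rational, and there are finitely many cost sequences. After scaling, we may read each unit of capacity as a job with two admissible servers, and the benchmark as an integral assignment. Claim 7 then holds job by job, since each migration costs 1.

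For the upper bound, $f$ is the sum of the jobs' rank-one matroid rank functions. Let each job take its greedy choice for $\theta+G$. Observation 1(b) holds for every summand, so (5) remains true when $d$ counts expected migrations. The rest of the proof of Theorem 2 is unchanged.
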